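# A Sharp Resolution Limit for Exact Recovery Using DeepWalk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix factorization form of DeepWalk embeds a network by a truncated SVD of the entrywise logarithm of a random-walk co-occurrence matrix. Zhang and Tang proved that $K$-means on this embedding exactly recovers a stochastic blockmodel with blocks of linear size, provided that the shortest walk length $t_L$ in the window is large enough. We show how far the assumption on block sizes can be relaxed. Consider a graph on $n$ vertices with degrees of order $\nu$, consisting of large blocks and two small blocks of size $m$. In a family of such models, recovery has a sharp threshold at $m_*=\theta_*n\nu^{-1/t_L}$. Above it, every vertex is classified correctly. Below it, a constant fraction of all vertices is misclassified, although ordinary spectral clustering remains exact down to $m=n^{1+\eta}\nu^{-1/2}$ for every $\eta>0$. The cause is the logarithm. For almost every $k$-block model and every $1\le r<t_L/2$, it creates exactly $k\binom{r+k-2}{r}$ spurious eigenvalues of order $n\nu^{-r}$, whose eigenvectors are Hermite polynomials of the sampling noise. Counting these eigenvalues gives the exact embedding dimension at which the small blocks separate.

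## 1 Introduction

Many methods for community detection represent each vertex by a short vector and then cluster the vectors. DeepWalk [2] and node2vec [3] learn these vectors from the co-occurrences of vertices along random walks. Their behavior depends on a window $(t_L,t_U)$ of walk lengths and on the embedding dimension.

Work in machine learning has identified the matrix behind these algorithms. Building on [4], Qiu et al. [5] showed that they implicitly factorize the entrywise logarithm of a matrix built from powers of the transition matrix. Chanpuriya and Musco [6] gave evidence that this nonlinearity matters in practice. Kojaku et al. [7] linearize the logarithm, and conclude that the embedding has the detectability limit of the normalized Laplacian.

Statistical work has concentrated on consistency. Zhang and Tang [1] proved exact recovery for the factorized embedding when the edge probabilities have order $\rho_n\gtrsim n^{-\beta}$ and $\beta<(t_L-2)/t_L$. Barot, Bhamidi and Dhara [8] proved almost exact recovery under a related condition. They also showed that the matrix is far from its population version when the window is too short, without proving that clustering then fails. The proofs in both papers take all blocks to have linear size. The papers [9], [10] study the skip-gram objective and its gradient dynamics instead of the SVD.

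These results leave open whether the logarithm does any harm once the entries of the matrix concentrate. To our knowledge, neither the eigenvalues beyond the population rank nor the smallest recoverable community has been determined.

### 1.1 Contributions of the current paper

We work under the sparsity condition of [1], with $t_L\ge4$, a fixed connectivity matrix, and $\nu=n\rho_n$.

1. We find all eigenvalues of the DeepWalk matrix above the order $n\nu^{-t_L/2}$, together with their eigenspaces (Theorem 2). The largest spurious eigenvalue has order $1/\rho_n$ for every such window.
2. For models with two small blocks, we prove a sharp threshold for exact recovery at $m_*=\theta_*n\nu^{-1/t_L}$ (Theorem 3). The exact recovery theorem of [1] therefore cannot be extended to all blocks of size $o(n\nu^{-1/t_L})$. For our models it does extend all the way down to $m_*$.
3. Below the threshold, we find the index of the first eigenvector that separates the small blocks (Theorem 4). It can exceed 600 in a model with 12 blocks.

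The term *resolution limit* comes from the work of Fortunato and Barthélemy [11] on modularity. Nadler and Galun [12] observed, for Euclidean data, that eigenvectors describing the internal geometry of a large cluster can displace those of small clusters. A block of a blockmodel has no internal geometry. Here the displacing eigenvectors are produced from noise by the logarithm.

Our approach is as follows. The leading eigenvectors of the transition matrix place each block in a Gaussian cloud of radius $\nu^{-1/2}$, as in [14], [15]. We prove the version we need using a Neumann expansion [17] and a leave-one-out argument [16]. We then show that the DeepWalk matrix is, to high accuracy, a smooth kernel evaluated on these clouds plus a rank-one signal. Kernel matrices on a single shrinking cloud are known to have graded eigenvalues and orthogonal polynomials as eigenvectors; see Barthelmé and Usevich [13] and the references there. We adapt that idea to an indefinite kernel on several random clouds of different sizes.

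Section 2 describes the algorithm and the model. Section 3 states the results, Section 4 gives examples, and Section 5 lists open questions. The proofs are in the appendices.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. The $i$th row of $Y$ is $Y_i$, and $|A|$ is the sum of the entries of $A$. Eigenvalues are ordered by decreasing modulus.

Bounds on random quantities hold with probability tending to one (whp), and their limits are in probability. We write $\tilde o(x)$ for a quantity of norm at most $n^{-a}x$ whp, for some constant $a>0$. This notation absorbs powers of $\log n$. Matrix error terms are in spectral norm unless stated otherwise.

## 2 Summary of DeepWalk and the blockmodel

### 2.1 DeepWalk and matrix factorization

Let $A$ be the adjacency matrix, $D=\operatorname{diag}(A\mathbf 1)$ and $\hat W=D^{-1}A$. Fix a window $t_L\le t_U$ and a walk length $L>t_U$, and abbreviate $t=t_L$. Let
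$$f(x)=\sum_{j=t}^{t_U}w_jx^j,\qquad w_j\propto L-j,\qquad f(1)=1.$$
The matrix factorized in [1], for DeepWalk and for node2vec with its default walk, is
$$\tilde M=c\,\mathbf 1\mathbf 1^\top+\log C,\qquad C=|A|\,f(\hat W)D^{-1}.\tag{2.1}$$
The logarithm is entrywise. In [1], $c=\log(2/\kappa)$, where $\kappa$ is the negative sampling ratio. We allow any real $c$ and any fixed positive weights $w_j$ with sum one.

The $d$-dimensional embedding $\hat U_d$ consists of the $d$ leading orthonormal eigenvectors of $\tilde M$. Replacing $A$ by the matrix of edge probabilities in (2.1) defines $M_0$, and [1] takes $d=\operatorname{rank}M_0$. By *$K$-means* we mean any global minimizer of the $K$-means objective on the rows of the embedding.

### 2.2 Stochastic blockmodel with two small blocks

Fix $k\ge2$, an invertible symmetric matrix $B\in(0,1)^{k\times k}$, and probability vectors $\pi,h\in(0,1)^k$. Fix also $\delta\ne0$ with $0<h^\top Bh\pm\delta<1$.

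The vertices form $k$ large blocks $V_1,\dots,V_k$, with $|V_a|/n\to\pi_a$, and two small blocks $V_+,V_-$ of size $m$ each. Put $V_0=V_+\cup V_-$. We call $V_0,V_1,\dots,V_k$ the *classes*.

Let $Z\in\mathbb R^{n\times k}$ have rows $e_a$ on $V_a$ for $a\ge1$, and rows $h$ on $V_0$. Let $\chi=\mathbf 1_{V_+}-\mathbf 1_{V_-}$ and $u=\chi/\sqrt{2m}$. The graph has no loops, and its edges are independent with probabilities
$$P=\rho_n\big(ZBZ^\top+\delta\chi\chi^\top\big).\tag{2.2}$$
This is a blockmodel with $K=k+2$ blocks whose connectivity matrix is $\rho_n$ times a fixed positive matrix, as in [1]. The two small blocks attach to the large ones in the same way and differ only through the edges inside $V_0$. We also allow $m=0$, which gives an ordinary $k$-block model.

**Assumption 1.** We have $t\ge4$. The sequence $\rho_n\in(0,1]$ converges, and $\rho_n\gtrsim n^{-\beta}$ for some $0\le\beta<(t-2)/t$. With $\nu=n\rho_n$, either $m=0$ or, for some fixed $\eta>0$,
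$$n^{\eta}\nu^{-1/2}\le m/n\le n^{-\eta}.$$

The condition on $\beta$ is that of [1, Remark 6], which is the weakest one in that paper when $t\ge4$.

### 2.3 The limiting kernel

Put $p=B\pi$, $p_0=h^\top p$ and $\bar p=\pi^\top p$. Define
$$T=\operatorname{diag}(p)^{-1}B\operatorname{diag}(\pi),\qquad S=\bar p\,f(T)\operatorname{diag}(\pi\circ p)^{-1}.$$
The matrix $T$ is stochastic and invertible, and $S$ is symmetric with positive entries. On the hyperplane $\{x\in\mathbb R^k:\mathbf 1^\top x=1\}$, with the first $k-1$ entries as coordinates, consider
$$F(x,y)=c+\log(x^\top Sy)$$
near the points $x_a=e_a$ for $1\le a\le k$, and $x_0=h\circ p/p_0$. Its Taylor coefficients form the symmetric array
$$H_{(a,\alpha),(a',\alpha')}=\frac{\partial_x^\alpha\partial_y^{\alpha'}F(x_a,x_{a'})}{\alpha!\,\alpha'!},\qquad\alpha,\alpha'\in\mathbb Z_{\ge0}^{k-1}.$$

The index $(a,\alpha)$ has *level* $2|\alpha|$ if $a\ge1$, and level $2|\alpha|+1$ if $a=0$. When $m=0$ we omit $a=0$, so only even levels occur. The model is *regular* if, for every $\ell$, the principal submatrix of $H$ on the levels at most $\ell$ is invertible.

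**Theorem 1.** *Fix $k$, $c$ and $f$. Lebesgue-almost every $(B,\pi,h)$ is regular, both with and without the small blocks. Moreover, the model is regular whenever $k=2$, $\pi=h=(\frac12,\frac12)$, $B_{11}=B_{22}>B_{12}$ and $c<0$.*

## 3 Theoretical analysis

Throughout this section, Assumption 1 holds and the model is regular.

### 3.1 The spectrum of $\tilde M$ beyond the rank of $M_0$

We begin in the setting of [1], where all blocks are large and $M_0$ has rank $k$.

**Theorem 2.** *Let $m=0$.*

*(i) For each integer $0\le r<t/2$, the matrix $\tilde M$ has exactly $k\binom{r+k-2}{r}$ eigenvalues of order $n\nu^{-r}$. After division by $n\nu^{-r}$ they converge to nonzero constants. All other eigenvalues are $O(n\nu^{-t/2})$.*

*(ii) There are random vectors $g_1,\dots,g_n\in\mathbb R^{k-1}$ whose empirical distribution on each $V_a$ converges to a nondegenerate Gaussian $\mathcal N(0,\Sigma_a)$, with the following property. The eigenspace of the $r$th group is asymptotically spanned by the vectors $\big(\mathbf 1\{i\in V_a\}\,q(g_i)\big)_{i\le n}$, where $1\le a\le k$ and $q$ ranges over the Hermite polynomials of degree $r$ for $\mathcal N(0,\Sigma_a)$.*

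**Remark 1.** The distance in spectral norm from $\tilde M$ to the nearest matrix of rank $k$ is thus asymptotic to a constant times $1/\rho_n$. For $C$, the same distance is $O(n\nu^{-t/2})$. Raising $t_L$ therefore reduces the order of this error before the logarithm is taken, but not afterwards.

### 3.2 The resolution limit and exact recovery

Now let $m>0$. Then $M_0$ has rank $K$ for large $n$. Its smallest nonzero eigenvalue has order $n(m/n)^t$ and eigenvector $u$ (see Appendix B.3). This eigenvalue competes with the spurious ones.

**Theorem 3.** *There is a constant $\theta_*\in(0,\infty)$, given in (B.5) and independent of $m$, such that the following holds with*
$$m_*=\theta_*\,n\,\nu^{-1/t_L}.$$

*(i) **(Above the limit)** If $\liminf m/m_*>1$, then whp $K$-means on $\hat U_K$ recovers the block of every vertex.*

*(ii) **(Below the limit)** If $\limsup m/m_*<1$, then $\|\hat U_K^\top u\|\to0$. Moreover, whp $K$-means on $\hat U_K$ misclassifies at least $c_0n$ vertices, for a constant $c_0>0$.*

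**Remark 2.** The small blocks contain only $o(n)$ vertices, so in case (ii) the large blocks are also recovered incorrectly.

**Remark 3.** The best bound on $\tilde M-M_0$ in [1, Theorem 3] is $O(n\sqrt{\log n/\nu})$. Comparing it with the smallest nonzero eigenvalue of $M_0$ requires $m\gg n(\log n/\nu)^{1/(2t)}$. Part (i) doubles this exponent, and part (ii) shows that not even the constant can then be improved.

The next result says how many dimensions are needed below the limit.

**Theorem 4.** *Let $m\asymp n\nu^{-\gamma}$, where $0<\gamma<1/2$ and neither $\gamma t$ nor $\gamma(t-1)$ is an integer. Put*
$$d_*=k\binom{\lfloor\gamma t\rfloor+k-1}{k-1}+\binom{\lfloor\gamma(t-1)\rfloor+k-1}{k-1}.$$
*Then $\|\hat U_{d_*}^\top u\|\to0$, and eigenvector number $d_*+1$ of $\tilde M$ equals $\pm u+o(1)$.*

The first conclusion concerns the column space of the embedding. It is therefore unaffected by rescaling the coordinates, for example by powers of the singular values.

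The obstruction disappears without the logarithm.

**Proposition 1.** *For every $m>0$ allowed by Assumption 1, eigenvector number $k+1$ of $C$ equals $\pm u+o(1)$. Moreover, whp the following procedure recovers all $K$ blocks exactly. Scale eigenvector number $k+1$ of $\hat W$ to have largest absolute entry one, and round it to obtain $\pm\chi$. Then cluster the remaining vertices by $k$-means on the first $k$ $D$-orthonormal eigenvectors of $\hat W$.*

## 4 Examples

**Four blocks.** The simulations in [1] use within-block and between-block probabilities $0.8\rho_n$ and $0.3\rho_n$, the ratio $\kappa=5$, and, among others, the window $(5,8)$. Join a large and a small copy of that model:
$$\rho_n\begin{pmatrix}0.8&0.3&0.55&0.55\\0.3&0.8&0.55&0.55\\0.55&0.55&0.8&0.3\\0.55&0.55&0.3&0.8\end{pmatrix},\qquad\text{block sizes }\Big(\frac n2-m,\ \frac n2-m,\ m,\ m\Big).$$
This is (2.2) with $\delta=1/4$, and it is regular by Theorem 1. Theorem 3 and Proposition 1 give the following sizes.

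| Density | DeepWalk threshold $m_*$ | Sufficient without the logarithm |
|---|---|---|
| $\rho_n=1$ | $\Theta(n^{4/5})$ | $n^{1/2+\eta}$ |
| $\rho_n=n^{-1/2}$ | $\Theta(n^{9/10})$ | $n^{3/4+\eta}$ |

**Twelve blocks.** Take a regular model with $k=10$, $\rho_n=1$, $m\asymp n^{3/4}$ and $t_L=10$. Then $M_0$ has rank 12, while $d_*=605$. The first eigenvector that correlates with $\chi$ is the 606th.

**Sparse graphs.** Let $\rho_n=n^{-\beta}$ with $\beta\ge1/2$. The condition of [1] forces $t_L>2/(1-\beta)$. Every window covered by that paper therefore has $m_*\gg n^{1-(1-\beta)^2/2}$, and each increase of $t_L$ raises the order of $m_*$ further.

## 5 Discussion

A large $t_L$ makes the entries of the DeepWalk matrix concentrate. It also shrinks the signal of small communities, while the largest spurious eigenvalue stays at order $1/\rho_n$. Our results locate the point at which the two cross. They are asymptotic, and $\theta_*$ can be small when the large blocks are weakly separated. Three questions are not settled here.

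1. We assume $t_L\ge4$ and the sparsity condition of [1]. The original choice $t_L=1$ is not covered. In sparse graphs it brings in short walks whose counts do not concentrate.
2. The lower bound constrains every general extension of [1], but the matching upper bound is proved only for (2.2). Small blocks that attach differently to the large ones may be easier to recover.
3. Our results concern the SVD. We do not know whether minimizers of the skip-gram objective have the same resolution limit.

## Appendix A. Eigenvectors of the transition matrix

Throughout the appendices,
$$\epsilon=\frac mn,\qquad\zeta=\sqrt{\frac{\log n}{\nu}},\qquad s=n\epsilon^t,\qquad\omega=n\nu^{-t/2}.$$
By Assumption 1, each of $\epsilon,\zeta,\omega$ is $\tilde o(1)$. If $m>0$, then also $\zeta=\tilde o(\epsilon)$ and $\omega=\tilde o(s)$. If $m=0$, all terms involving $\chi$ or $u$ are omitted.

Put $E=A-P$, $N=D^{-1}E$, $D_P=\operatorname{diag}(P\mathbf 1)$ and $W=D_P^{-1}P$. The diagonal entries of $D_P$ have order $\nu$.

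By [18, Theorem 5.2], a graph with independent edges of probability at most $\nu/n$, where $\nu\gtrsim\log n$, satisfies $\|A-\mathbb EA\|=O(\sqrt\nu)$ whp. Together with Bernstein's inequality for the degrees, this gives
$$\|E\|=O(\sqrt\nu),\qquad\|D-D_P\|=O(\nu\zeta),\qquad\|\hat W-W\|=O(\zeta).\tag{A.1}$$

**Lemma A1.** *For every fixed $j\ge0$ and every block indicator $z$, we have $\|N^j\nu D^{-1}z\|_{\max}=O(\zeta^j)$.*

*Proof.* Let $E^{(i)}$ be $E$ with row and column $i$ set to zero, and let $D^{(i)}=D_P+\operatorname{diag}(E^{(i)}\mathbf 1)$. Put $y_j=N^j\nu D^{-1}z$, and define $y_j^{(i)}$ in the same way from $E^{(i)}$ and $D^{(i)}$. By (A.1), the diagonal of $D-D^{(i)}$ has Euclidean norm $O(\nu\zeta)$, uniformly in $i$. We show by induction that
$$\|y_j\|_{\max}+\max_i\|y_j-y_j^{(i)}\|=O(\zeta^j).$$
For $j=0$, use $D^{(i)}(y_0-y_0^{(i)})=(D^{(i)}-D)y_0$.

Suppose that the bound holds for $j$. The vector $y_j^{(i)}$ is independent of row $i$ of $E$. Bernstein's inequality and a union bound give, for all $i$,
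$$|(Ey_j)_i|\le O(\nu\zeta)\|y_j^{(i)}\|_{\max}+\|E\|\,\|y_j-y_j^{(i)}\|=O(\nu\zeta^{j+1}).$$
Hence $\|y_{j+1}\|_{\max}=O(\zeta^{j+1})$. Next,
$$D^{(i)}\big(y_{j+1}-y_{j+1}^{(i)}\big)=(D^{(i)}-D)y_{j+1}+(E-E^{(i)})y_j+E^{(i)}\big(y_j-y_j^{(i)}\big).$$
The middle term has $i$th entry $(Ey_j)_i$, and its other entries have total norm at most $\|E\|\,\|y_j\|_{\max}$. All three terms therefore have norm $O(\nu\zeta^{j+1})$. This completes the induction. ∎

**Lemma A2.** *The matrix $\hat W$ has $k$ eigenvalues bounded away from zero and, if $m>0$, one eigenvalue $\hat\mu\sim2\delta\epsilon/p_0$. Its other eigenvalues are $O(\nu^{-1/2})$. Moreover:*

*(a) The invariant subspace of the first $k$ eigenvalues has a basis $Y\in\mathbb R^{n\times k}$ with $Y\mathbf 1=\mathbf 1$, $\hat WY=Y\hat T$ and $\hat T\to T$. The mean $\bar y_a$ of its rows on the class $V_a$ tends to $x_a$, and $\max_{i\in V_a}\|Y_i-\bar y_a\|=O(\zeta)$.*

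*(b) For $i\in V_a$, let $g_i$ consist of the first $k-1$ entries of $\sqrt\nu(Y_i-\bar y_a)$. On every block contained in $V_a$, all empirical moments of the $g_i$ converge to those of a nondegenerate Gaussian $\mathcal N(0,\Sigma_a)$. In particular, the limits on $V_+$ and $V_-$ coincide.*

*(c) If $m>0$, then $\hat\mu$ has an eigenvector $\hat u$ with $\|\hat u-u\|=O(\zeta/\epsilon)$ and $\|\hat u-u\|_{\max}=O\big(\zeta/(\epsilon\sqrt m)\big)$.*

*Proof.* **Step 1 (Eigenvalues).** Let $p^{(n)}=BZ^\top\mathbf 1/n$, which tends to $p$, and let $X=\nu D_P^{-1}Z\operatorname{diag}(p^{(n)})$. The rows of $X$ sum to one, are constant on each class $V_a$, and tend to $x_a$ there. We have
$$W=\tfrac1nX\operatorname{diag}(p^{(n)})^{-1}BZ^\top+\mu uu^\top,\qquad\mu=\frac{2\delta\epsilon}{h^\top p^{(n)}}.\tag{A.2}$$
Since $Z^\top u=X^\top u=0$, this gives $Wu=\mu u$ and $WX=XT_n$ with $T_n\to T$.

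The symmetric matrices $D^{-1/2}AD^{-1/2}$ and $D_P^{-1/2}PD_P^{-1/2}$ are similar to $\hat W$ and $W$, and they differ by $O(\zeta)$. Weyl's inequality locates the leading eigenvalues, with $\hat\mu=\mu+O(\zeta)$. The remaining ones are $O(\nu^{-1/2})$, because $D^{-1/2}PD^{-1/2}$ has the rank of $P$ and $\|D^{-1/2}ED^{-1/2}\|=O(\nu^{-1/2})$.

The spectral projections of $\hat W$ are orthogonal for the inner product defined by $D$. Since $D$ has bounded condition number, they have bounded norm.

**Step 2 (Proof of (a)).** Let $\mathcal P$ be the spectral projection for the first $k$ eigenvalues. Put $Y=\mathcal PX$ and $\Xi=(\hat W-W)X$, so that $\|\Xi\|=O(\zeta\sqrt n)$. As $\hat W\mathbf 1=\mathbf 1$, we have $Y\mathbf 1=\mathbf 1$.

Applying $I-\mathcal P$ to $XT_n=\hat WX-\Xi$ gives
$$(X-Y)T_n=\hat W(I-\mathcal P)(X-Y)-(I-\mathcal P)\Xi.$$
Since $\|\hat W(I-\mathcal P)\|\to0$, it follows that $\|Y-X\|=O(\zeta\sqrt n)$. Thus $Y$ has $k$ singular values of order $\sqrt n$, and $\hat WY=Y\hat T$ for some $\hat T$. From $Y(\hat T-T_n)=\mathcal P\Xi$ we obtain $\hat T=T_n+O(\zeta)$.

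Iterating $Y\hat T=D^{-1}PY+NY$ yields
$$Y=\sum_{j<J}N^jD^{-1}PY\hat T^{-j-1}+N^JY\hat T^{-J}.$$
For a large fixed $J$, the last term has norm $O(\nu^{-J/2}\sqrt n)=O(\zeta)$. The columns of $PY/\nu$ are bounded combinations of block indicators, so the terms with $j\ge1$ have entries $O(\zeta)$ by Lemma A1. The term with $j=0$ is
$$D^{-1}D_P\big(XT_n+W(Y-X)\big)\hat T^{-1}.$$
It is entrywise within $O(\zeta)$ of $X$, because the rows of $W$ have norm $O(n^{-1/2})$. Hence $\|Y-X\|_{\max}=O(\zeta)$, which proves (a).

**Step 3 (Proof of (b)).** Write
$$Y\hat T=WY+\Xi+(\hat W-W)(Y-X).\tag{A.3}$$
By (A.2), the matrix $WY$ is constant on each class apart from the term $\mu uu^\top(Y-X)$. That term has entries $O(\epsilon\zeta)=\tilde o(\nu^{-1/2})$.

The last term of (A.3) has norm $O(\zeta^2\sqrt n)$. It has entries $O(\zeta)$, since $\hat W$ and $W$ are stochastic. After multiplication by $\sqrt\nu$, its rows are therefore $O(\sqrt{\log n})$, and their mean square on a block $V$ is $O\big(n\log^2n/(\nu|V|)\big)=\tilde o(1)$. All their empirical absolute moments on $V$ thus tend to zero.

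It remains to treat $\Xi$. We have $\sqrt\nu\,\Xi_i=(\nu/D_{ii})\,\xi_i$, where
$$\xi_i=\nu^{-1/2}\sum_jE_{ij}\big(X_j-(WX)_i\big).$$
Set $B_{0b}=(Bh)_b$ and $\tau_a=(\pi_bB_{ab}/p_a)_{1\le b\le k}$. Uniformly for $i\in V_a$, we have $\nu/D_{ii}\to1/p_a$ and $\mathbb E\xi_i\to0$, and the covariance of $\xi_i$ tends to
$$\Omega_a=\sum_{b=1}^k\pi_bB_{ab}\big(1-B_{ab}\lim\rho_n\big)(e_b-\tau_a)(e_b-\tau_a)^\top.$$
This matrix is positive definite on $\mathbf 1^\perp$.

The cumulants of $\xi_i$ of order $q\ge3$ are $O(\nu^{1-q/2})$. For $i\ne i'$, the sums $\xi_i$ and $\xi_{i'}$ share only one edge, so their mixed cumulants are $O(1/\nu)$. By Chebyshev's inequality, each empirical moment of the $\xi_i$ on a block in $V_a$ converges to the corresponding moment of $\mathcal N(0,\Omega_a)$.

Now multiply (A.3) by $\hat T^{-1}$ and subtract class means. Hölder's inequality gives (b), with $\Sigma_a$ the leading $(k-1)\times(k-1)$ submatrix of $p_a^{-2}T^{-\top}\Omega_aT^{-1}$. It is nonsingular, because $T\mathbf 1=\mathbf 1$ implies that $T^{-\top}$ maps $\mathbf 1^\perp$ onto itself.

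**Step 4 (Proof of (c)).** Let $\hat\chi$ be the spectral projection of $\chi$ onto the eigenspace of $\hat\mu$. We have $\|(\hat W-\mu I)\chi\|=O(\zeta\sqrt m)$, and all other eigenvalues are at distance $\gtrsim\epsilon$ from $\mu$. Hence $\|\hat\chi-\chi\|=O(\zeta\sqrt m/\epsilon)$.

Since $Y^\top D\hat\chi=0$,
$$\nu\operatorname{diag}(p^{(n)})Z^\top\hat\chi=(D_PX-DY)^\top\hat\chi=O(\nu\zeta\sqrt{nm}).$$
By these two bounds, the vector
$$P(\hat\chi-\chi)=\rho_nZBZ^\top\hat\chi+\rho_n\delta\chi\chi^\top(\hat\chi-\chi)$$
has entries $O(\nu\zeta)$. Therefore $z=P\hat\chi/(\nu\hat\mu)$ is constant on blocks and is entrywise within $O(\zeta/\epsilon)$ of $D_P\chi/\nu$.

As in Step 2,
$$\hat\chi=\sum_{j<J}\hat\mu^{-j}N^j\nu D^{-1}z+\hat\mu^{-J}N^J\hat\chi.$$
The last term is negligible for a large fixed $J$, because $\|N\|/|\hat\mu|=O(n^{-\eta})$. Lemma A1 then gives $\|\hat\chi-\chi\|_{\max}=O(\zeta/\epsilon)$. Take $\hat u=\hat\chi/\sqrt{2m}$. ∎

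## Appendix B. Proofs of the results in Section 3

### B.1 A graded expansion of $\tilde M$

Assign the scale $s_{2r}=n\nu^{-r}$ to level $2r$, and the scale $s_{2r+1}=m\nu^{-r}$ to level $2r+1$. Each scale that occurs is $\tilde o$ of the preceding one. Level $2r$ has $k\binom{r+k-2}{r}$ indices, and level $2r+1$ has $\binom{r+k-2}{r}$.

For $|\alpha|\le t$, define the vector
$$\phi_{a,\alpha}=|V_a|^{-1/2}\big(\mathbf 1\{i\in V_a\}\,g_i^\alpha\big)_{i\le n}.$$
Let $\Phi$ have these vectors as columns, ordered by level. A subscript $\ell$ on such a matrix selects the columns of level $\ell$.

By Lemma A2(b), $\Phi^\top\Phi$ converges to a positive definite matrix, and $\Phi^\top u\to0$. The Gram–Schmidt process gives $\Phi=\Psi R$, where $\Psi$ has orthonormal columns and $R$ is upper triangular with an invertible limit. In particular,
$$\Psi^\top u\to0.\tag{B.1}$$
The column of $\Psi$ indexed by $(a,\alpha)$ is supported on $V_a$. There it equals $|V_a|^{-1/2}$ times a polynomial in $g_i$, whose coefficients converge to those of a normalized Hermite polynomial of degree $|\alpha|$.

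**Lemma B1.** *Whp $\tilde M$ is well defined, and*
$$\tilde M=\sum_\ell s_\ell\tilde\Phi_\ell G_\ell\tilde\Phi_\ell^\top+M_\chi+O(\omega).\tag{B.2}$$
*Here $\tilde\Phi=\Phi(I+\tilde o(1))$, and each $G_\ell$ is symmetric with an invertible deterministic limit. Uniformly over $i\in V_a$ and $j\in V_{a'}$,*
$$(M_\chi)_{ij}=\hat s\,\hat u_i\hat u_j\big(q_{aa'}+\tilde o(1)\big),\qquad\hat s=O(s),\quad q_{aa'}=O(1).\tag{B.3}$$
*Finally, $M_\chi=b\,uu^\top+\tilde o(s)$, where*
$$\frac bs\to b_*:=\frac{\bar p\,w_t\,(2\delta/p_0)^t}{p_0\,x_0^\top Sx_0}\ne0.$$

*Proof.* **Step 1 (Splitting $C$).** The three parts of the spectrum of $\hat W$ give $C=C_1+C_2+C_3$, with symmetric summands
$$C_1=Y\hat SY^\top,\qquad C_2=\hat s\,\hat u\hat u^\top,\qquad\|C_3\|=O(\omega).$$
Here $\hat S=|A|f(\hat T)(Y^\top DY)^{-1}$ and $\hat s=|A|f(\hat\mu)/(\hat u^\top D\hat u)$. We have
$$\frac{|A|}{n\nu}\to\bar p,\qquad\frac{Y^\top DY}{n\nu}\to\operatorname{diag}(\pi\circ p),\qquad\frac{\hat u^\top D\hat u}{\nu}\to p_0.$$
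Hence $\hat S\to S$ and $\hat s/s\to\bar p\,w_t(2\delta/p_0)^t/p_0$.

Let $\bar C$ equal $\bar y_a^\top\hat S\bar y_{a'}$ on $V_a\times V_{a'}$. Its entries converge to positive constants.

**Step 2 (Removing $C_3$).** Let $\|Q\|_\circ=\sup_{\|Q'\|\le1}\|Q\circ Q'\|$. This norm is submultiplicative under $\circ$ and dominates $\|Q\|_{\max}$. It satisfies $\|xy^\top\|_\circ\le\|x\|_{\max}\|y\|_{\max}$. By Schur's inequality $\|Q\circ Q'\|\le\|Q\|\,\|Q'\|$, it also satisfies $\|Q\|_\circ\le\|Q\|$. Thus
$$\|C_1-\bar C\|_\circ=O(\zeta),\qquad\|C_2\|_\circ=O(\epsilon^{t-1}),\qquad\|C_3\|_\circ=O(\omega).$$
All three are $\tilde o(1)$, so $C$ has positive entries.

The entrywise reciprocal of $\bar C$ is bounded and constant on pairs of classes, so it is bounded in $\|\cdot\|_\circ$. By a geometric series, so is the entrywise reciprocal $Q_x$ of $C_1+C_2+xC_3$, uniformly for $x\in[0,1]$. Therefore
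$$\log C-\log(C_1+C_2)=\int_0^1Q_x\circ C_3\,dx=O(\omega).$$

**Step 3 (Removing $C_2$).** Put $M_\chi=\log(C_1+C_2)-\log C_1$. The mean value theorem gives (B.3) with $q_{aa'}=1/(\bar y_a^\top\hat S\bar y_{a'})$. Since $\|\hat u-u\|=\tilde o(1)$, we get $M_\chi=\hat s\,q_{00}\,uu^\top+\tilde o(s)$, even in Frobenius norm. Take $b=\hat s\,q_{00}$.

**Step 4 (Expanding $\log C_1$).** The rows of $Y$ sum to one, so they lie in the hyperplane of Section 2.3. On $V_a\times V_{a'}$, expand $c+\log(x^\top\hat Sy)$ about $(\bar y_a,\bar y_{a'})$ to degree $t$ in each of $x$ and $y$. The error is $O(\zeta^{t+1})$ in each entry, and so has norm $O(n\zeta^{t+1})=O(\omega)$. Hence
$$c\,\mathbf 1\mathbf 1^\top+\log C_1=\Phi\Lambda\hat H\Lambda\Phi^\top+O(\omega),\qquad\Lambda=\operatorname{diag}\big(|V_a|^{1/2}\nu^{-|\alpha|/2}\big),$$
where $\hat H$ converges to the corresponding submatrix of $H$.

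By regularity, block elimination by levels gives $\hat H=\mathsf L\operatorname{diag}(\hat\Gamma_\ell)\mathsf L^\top$. The matrix $\mathsf L$ is bounded and block lower triangular, with identity diagonal blocks. Each $\hat\Gamma_\ell$ converges to an invertible matrix $\Gamma_\ell$, the Schur complement in $H$ of the lower levels within the levels at most $\ell$.

The entries of $\Lambda$ at level $\ell$ have order $\sqrt{s_\ell}$, so $\Lambda\mathsf L\Lambda^{-1}=I+\tilde o(1)$. Take $\tilde\Phi=\Phi\Lambda\mathsf L\Lambda^{-1}$ and $G_\ell=s_\ell^{-1}\Lambda_{\ell\ell}\hat\Gamma_\ell\Lambda_{\ell\ell}$. ∎

Let $d_\ell$ be the number of indices of level less than $\ell$. Put
$$\Pi_\ell=I-\sum_{j<\ell}\Psi_j\Psi_j^\top,\qquad\hat\Pi_\ell=I-\hat U_{d_\ell}\hat U_{d_\ell}^\top,\qquad\hat\Theta_\ell=R_{\ell\ell}G_\ell R_{\ell\ell}^\top.$$
The matrix $\hat\Theta_\ell$ has an invertible deterministic limit $\Theta_\ell$.

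**Lemma B2.** *Let $\ell\le2t$ be a level such that $s+\omega=\tilde o(s_j)$ for all levels $j<\ell$. Then $\hat\Pi_\ell=\Pi_\ell+\tilde o(1)$, and*
$$\tilde M\hat\Pi_\ell=s_\ell\Psi_\ell\hat\Theta_\ell\Psi_\ell^\top+b\,\Pi_\ell uu^\top\Pi_\ell+\tilde o(s_\ell+s)+O(\omega).\tag{B.4}$$

*Proof.* For $\ell=0$ this follows directly from (B.2). Otherwise, let $M'$ be the sum of the terms of level less than $\ell$ in (B.2), and let $M''=\tilde M-M'$.

The matrix $M'$ has rank $d_\ell$. Its nonzero singular values are at least a constant times $\min_{j<\ell}s_j$. On the other hand, $\|M''\|=O(s_\ell+s+\omega)$, which is $\tilde o$ of this minimum.

Let $\Pi$ be the orthogonal projection onto $\ker M'$, so that $\Pi=\Pi_\ell+\tilde o(1)$. The theorems of Weyl and Davis–Kahan give $\|\tilde M\hat\Pi_\ell\|\le\|M''\|$ and $\hat\Pi_\ell=\Pi+\tilde o(1)$. Using $\Pi M'=0$, we obtain
$$\tilde M\hat\Pi_\ell=\hat\Pi_\ell\tilde M\hat\Pi_\ell=\Pi\tilde M\hat\Pi_\ell+\tilde o(\|M''\|)=\Pi M''\Pi+\tilde o(\|M''\|).$$
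Finally, $\Pi\tilde\Phi_\ell=\Psi_\ell R_{\ell\ell}+\tilde o(1)$, and the levels above $\ell$ contribute $\tilde o(s_\ell)$. ∎

### B.2 Proof of Theorem 2

Here $s=b=0$. For $r<t/2$ we have $\omega=\tilde o(s_{2r})$, so Lemma B2 gives
$$\tilde M\hat\Pi_{2r}=n\nu^{-r}\big(\Psi_{2r}\Theta_{2r}\Psi_{2r}^\top+o(1)\big).$$
The matrix $\Theta_{2r}$ is invertible of size $k\binom{r+k-2}{r}$. By Weyl's inequality, that many eigenvalues following the first $d_{2r}$ converge, after division by $n\nu^{-r}$, to the eigenvalues of $\Theta_{2r}$.

By Davis–Kahan, their spectral projection is $\Psi_{2r}\Psi_{2r}^\top+o(1)$. Together with the description of $\Psi$ above, this proves (ii).

The terms of (B.2) with $r\ge t/2$ have norm $O(\omega)$, which bounds all remaining eigenvalues. ∎

### B.3 Proof of Theorem 3

**Step 1 (The rank of $M_0$).** By (A.2), the population version of $C$ is $XS_nX^\top+s'uu^\top$, with $S_n\to S$ and $|s'|\asymp s$. Hence $M_0$ is the sum of two matrices. The first is constant on pairs of classes, and its values converge to the invertible matrix $(F(x_a,x_{a'}))_{0\le a,a'\le k}$. Its $k+1$ nonzero eigenvalues therefore have modulus $\gtrsim m$. The second is a multiple of $uu^\top$ of order $s$. So $\operatorname{rank}M_0=K$, and the smallest nonzero eigenvalue has eigenvector $u$.

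**Step 2 (The threshold).** We have $d_2=k+1$ and $s=\tilde o(m)$, so Lemma B2 applies with $\ell=2$. It shows that the first $k+1$ eigenvectors span the class indicators, up to $\tilde o(1)$.

The vector $u$ is exactly orthogonal to $\Psi_0$, $\Psi_1$ and $\Psi_2$. Therefore the $K$th eigenvector $v_K$ is the leading eigenvector of
$$\tilde M\hat\Pi_2=\frac n\nu\Psi_2\hat\Theta_2\Psi_2^\top+b\,uu^\top+\tilde o\Big(\frac n\nu+s\Big),$$
and the two main terms have orthogonal ranges. Define
$$\theta_*=\big(\|\Theta_2\|/|b_*|\big)^{1/t}.\tag{B.5}$$
Explicitly, $\|\Theta_2\|$ is the spectral radius of $\Gamma_2\operatorname{diag}(\pi_1\Sigma_1,\dots,\pi_k\Sigma_k)$.

The ratio of the norm of the second main term to that of the first is $(1+o(1))(m/m_*)^t$. By Davis–Kahan, $v_K=\pm u+\tilde o(1)$ in case (i). In case (ii), $v_K=w+o(1)$ for a unit vector $w$ in the range of $\Psi_2$, and hence $\|\hat U_K^\top u\|\to0$.

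**Step 3 (Row-wise bounds above the limit).** In case (i) we have $s\gtrsim n/\nu$ and $\epsilon\gtrsim\nu^{-1/t}\ge\nu^{-1/4}$. Let $v$ be a column of $\hat U_K$, with eigenvalue $\lambda$. Then $|\lambda|\gtrsim s$. We insert (B.2) into $v=\tilde Mv/\lambda$ and examine the three terms on a block $V$.

- The first term lies in the range of $\Phi$. On $V$ it is a polynomial in $g_i$ of degree at most $t$.
- By Lemma A2(c), $\|\hat u-u\|_{\max}=O(\zeta\epsilon^{-3/2}n^{-1/2})=\tilde o(n^{-1/2})$. By (B.3) and the Cauchy–Schwarz inequality, the second term is then constant on $V$ up to a uniform error $\tilde o(|V|^{-1/2})$.
- The third term has norm $O(\omega/s)=O(\nu^{1-t/2})$. Since $t\ge4$, this is $O(\nu^{-t/4})=\tilde o(n^{-1/2})$.

Thus $|V|^{1/2}v_i=q(g_i)+\tilde o(1)$ uniformly on $V$, for a polynomial $q$ of degree at most $t$.

By Step 2, $v$ is within $\tilde o(1)$ of a vector that is constant on blocks. The empirical variance of $q(g_i)$ on $V$ is therefore $\tilde o(1)$. The Gram matrix of the monomials on $V$ has a positive definite limit, so the nonconstant coefficients of $q$ are $\tilde o(1)$. Since $\|g_i\|=O(\sqrt{\log n})$, we conclude that $|V|^{1/2}v_i$ is constant on $V$ up to a uniform $o(1)$.

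The rows of $\hat U_K$ on $V$ are consequently $|V|^{-1/2}(o_V+o(1))$, uniformly, for vectors $o_V\in\mathbb R^K$. These $K$ vectors are asymptotically orthonormal, because $\hat U_K^\top\hat U_K=I$.

**Step 4 (Exact recovery).** The true partition has $K$-means cost $o(1)$, and hence so does an optimal one. Each block $V$ therefore contains a row within $o(|V|^{-1/2})$ of an optimal center. That center is within $o(|V|^{-1/2})$ of all rows of $V$.

Rows in different blocks $V,V'$ are at distance $(1+o(1))(|V|^{-1}+|V'|^{-1})^{1/2}$. So the $K$ centers just found are distinct, and each row is strictly closest to the center of its own block. An optimal clustering assigns every row to a closest center. This proves (i).

**Step 5 (Failure below the limit).** For a partition $\mathcal C$, let $\Pi_{\mathcal C}$ be the orthogonal projection onto the vectors that are constant on its parts. The $K$-means cost of $\mathcal C$ is $K-\|\Pi_{\mathcal C}\hat U_K\|_F^2$.

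The vector $w$ from Step 2 vanishes on $V_0$ and sums to zero on each large block. By Lemma A2(b), $\sum_iw_i^4=O(1/n)$. Some large block $V_a$ carries at least $1/k$ of $\|w\|^2$. On that block, Hölder's inequality gives $\sum_{i\in V_a}|w_i|\gtrsim\sqrt n$.

Form a partition $\mathcal C_0$ into $K$ parts by taking the $k+1$ classes and splitting $V_a$ according to the sign of $w$. The first $k+1$ columns of $\hat U_K$ contribute $k+1-o(1)$ to $\|\Pi_{\mathcal C_0}\hat U_K\|_F^2$. Also $\|\Pi_{\mathcal C_0}w\|^2\ge c_1$ for a constant $c_1>0$. Since no column can contribute more than one, every optimal partition $\mathcal C$ satisfies
$$\|\Pi_{\mathcal C}w\|^2\ge c_1-o(1).\tag{B.6}$$

Match the parts of $\mathcal C$ to the blocks in any way. Let $\mathcal B$ consist of $V_0$ and the misclassified vertices, and suppose that $|\mathcal B|=\tau n$ with $\tau\le\min_a\pi_a/2$.

A part matched to a large block differs from that block only inside $\mathcal B$. The sum of $w$ over such a part is therefore at most $\sqrt{\tau n}$ in modulus, and the part contributes $O(\tau)$ to $\|\Pi_{\mathcal C}w\|^2$. The other two parts lie inside $\mathcal B$. They contribute at most
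$$\sum_{i\in\mathcal B}w_i^2\le\Big(|\mathcal B|\sum_iw_i^4\Big)^{1/2}=O(\sqrt\tau).$$
By (B.6), $\tau$ is bounded below by a positive constant. Since $|V_0|=o(n)$, this proves (ii). ∎

### B.4 Proof of Theorem 4

We have $s\asymp n\nu^{-\gamma t}$. The scale $s_{2r}$ exceeds $s$ exactly when $r<\gamma t$, and $s_{2r+1}$ exceeds $s$ exactly when $r<\gamma(t-1)$. By the hypothesis on $\gamma$, every scale differs from $s$ by a polynomial factor.

Let $\ell$ be the first level with $s_\ell<s$. The identity $\sum_{r\le j}\binom{r+k-2}{r}=\binom{j+k-1}{k-1}$ gives $d_\ell=d_*$. By Lemma B2 and (B.1),
$$\hat\Pi_\ell u=u+o(1),\qquad\tilde M\hat\Pi_\ell=b\,uu^\top+o(s).$$
The first relation says that $\|\hat U_{d_*}^\top u\|\to0$. The second, with Davis–Kahan, identifies the next eigenvector. ∎

### B.5 Proof of Proposition 1

Write $C=C_1+(C_2+C_3)$ as in Lemma B1. The matrix $C_1$ has $k$ nonzero eigenvalues, all of order $n$, and its range is asymptotically orthogonal to $u$. Also $C_2+C_3=\hat s\,uu^\top+\tilde o(s)$, where $|\hat s|\asymp s=\tilde o(n)$. The argument of Lemma B2 with $M'=C_1$ gives the first claim.

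By Lemma A2(c), the rounding step returns $\pm\chi$. The first $k$ $D$-orthonormal eigenvectors of $\hat W$ equal $Y$ times a matrix of bounded condition number. By Lemma A2(a), after rescaling, their rows on the large blocks lie uniformly within $o(1)$ of $k$ well-separated points. The argument of Step 4 in Appendix B.3 then gives exact recovery. ∎

## Appendix C. Proof of Theorem 1

Fix a finite set $\mathcal I$ of indices, and let $H_{\mathcal I}$ be the corresponding principal submatrix of $H$. Its determinant is real analytic in $(B,\pi,h)$ on the connected parameter set obtained by dropping the requirement that $B$ be invertible. There are countably many sets $\mathcal I$. It therefore suffices to find, for each $\mathcal I$, one parameter value at which the determinant is nonzero.

Take $\pi$ uniform, $h\ne\pi$, and $B$ proportional to $(1-\lambda)\mathbf 1\mathbf 1^\top+k\lambda I$. Then $x_0=h$, and
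$$F(x,y)=c+\log\big(1+\vartheta\langle\tilde x,\tilde y\rangle\big),\qquad\vartheta=f(\lambda),\quad\tilde x=\sqrt k\,(x-\pi).$$
We regard $\det H_{\mathcal I}$ as an analytic function of $\vartheta$ near zero.

For $z\in\mathbb R^{\mathcal I}$, define the functional $\mathcal L_z\varphi=\sum z_{a,\alpha}\,\partial^\alpha\varphi(x_a)/\alpha!$. Let $e\in\mathbb R^{\mathcal I}$ be the indicator of $\alpha=0$. For small $\vartheta<0$, the power series of the logarithm gives
$$H_{\mathcal I}=c\,ee^\top-Q_\vartheta,\qquad z^\top Q_\vartheta z=\sum_{j\ge1}\frac{|\vartheta|^j}{j}\big\|\mathcal L_z(\tilde x^{\otimes j})\big\|^2.\tag{C.1}$$

If $z^\top Q_\vartheta z=0$, then $\mathcal L_z$ annihilates every polynomial that vanishes at $\pi$. The points $\pi,x_0,\dots,x_k$ are distinct, and finitely many derivatives of a polynomial at distinct points can be prescribed freely. Hence $z=0$, and $Q_\vartheta$ is positive definite. It follows that
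$$\det H_{\mathcal I}=\det(-Q_\vartheta)\,\big(1-c\,e^\top Q_\vartheta^{-1}e\big).$$
This is nonzero if $c\le0$ or $e=0$. Otherwise it is nonzero for all small $\vartheta<0$, since $e^\top Q_\vartheta^{-1}e\ge1/\|Q_\vartheta\|\to\infty$ as $\vartheta\to0$.

By analyticity, the determinant is nonzero for all sufficiently small $\vartheta\ne0$. In particular it is nonzero at $\vartheta=f(\lambda)$ for small $\lambda>0$. This proves the first assertion.

For the second assertion, use the affine coordinate in which $x_1,x_2,x_0$ become $1,-1,0$. Then $F(x,y)=c+\log(1+\vartheta xy)$ with $0<\vartheta<1$. The kernel $F(x,-y)$ has an expansion of the form (C.1).

Since $c<0$, all finite principal submatrices of the Taylor array of $F(x,-y)$ are negative definite. Indeed, they are negative semidefinite, and a null vector $z$ would make $\mathcal L_z$ annihilate every polynomial. The reflection $y\mapsto-y$ permutes the columns within each level, up to sign. Hence the submatrix of $H$ on the levels at most $\ell$ is invertible for every $\ell$. ∎
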